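# Exact convergence factors of weighted conjugate-gradient-type methods for strictly convex quadratic minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oviedo, Andreani and Raydan introduced a one-parameter family of methods joining the conjugate gradient (CG) method to the delayed weighted gradient method. They proved that each member reduces its own merit function q-linearly. We determine the exact worst-case q-linear factor of every member, at every iteration, in the function value, the gradient norm, the distance to the solution, and the merit function of any other member. The worst case is taken, in exact arithmetic, over all quadratics whose Hessian has its spectrum in a given positive interval. The function value and the distance always contract, whereas the gradient norm contracts on all these problems if and only if an explicit inequality holds. We also find the best constant in the Chebyshev-rate estimate for the gradient norm of each member. For CG this gives the exact worst-case gradient reduction after any number of steps. For the function value and the distance, we obtain the Chebyshev rate with absolute constants and determine the exact asymptotic constants.

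**Keywords** Conjugate gradient methods · Delayed weighted gradient method · Strictly convex quadratics · Q-linear convergence · Worst-case analysis

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b, \tag{1}$$

where $A$ is symmetric with eigenvalues in $[\ell,L]$, $0<\ell<L$. Let $x^*=A^{-1}b$ and $E(x)=f(x)-f(x^*)$, and put

$$\kappa=\frac L\ell,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The conjugate gradient (CG) method [6] minimizes $E$ over a growing sequence of affine Krylov subspaces. The delayed weighted gradient method (DWGM) [9] minimizes $\|\nabla f\|_2$ over the same subspaces [1], and so generates the MINRES iterates. Oviedo, Andreani and Raydan [10] connected the two through a family, called GDWGM, whose member with parameter $\mu\in[0,1]$ minimizes

$$F_\mu(x)=(1-\mu)E(x)+\mu\|\nabla f(x)\|_2^2 .$$

Their convergence theorem [10, Theorem 1] gives

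$$F_\mu(x_{k+1})\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2F_\mu(x_k). \tag{2}$$

The purpose of the family is to balance function value against stationarity. However, for $0<\mu<1$, inequality (2) does not tell whether either quantity decreases in a given iteration. Nor does it tell whether the iterate moves closer to $x^*$.

Partial answers are known for the extreme members. An identity of Hestenes and Stiefel [6, Theorem 6:3] implies that CG reduces $\|x_k-x^*\|_2^2$ at least by the factor $(\kappa-1)/(\kappa+1)$. The distance and the function value are monotone for MINRES [4]. For steepest descent, and hence for the first CG step, Nocedal, Sartenaer and Zhu [8] bound the ratio of consecutive squared gradient norms by $(\kappa-1)^2/(4\kappa)$.

Over several steps, the classical Chebyshev argument gives $F_\mu(x_m)\le4\rho^{2m}F_\mu(x_0)$, because each member is a CG method in a weighted inner product; see [2]. The best transfer of this estimate to other norms that we know of follows from Chen and Persson [3, Theorem 5]. Put

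$$\chi_\mu=\frac{1-\mu+2\mu L}{1-\mu+2\mu\ell}\in[1,\kappa].$$

Their theorem bounds the relative error by $(K^{1/2}+K^{-1/2})\rho^m$, where $K=\chi_\mu$ for $\sqrt E$, $K=\kappa/\chi_\mu$ for the gradient norm, and $K=\kappa\chi_\mu$ for the distance. Their constant is optimal for comparison with the best Krylov approximation of the same problem. That does not determine the worst-case reduction of the error itself.

In this work we compute that worst case. Define

$$Q(\kappa,\omega)=\max_{y>0}\ \frac{(\kappa-1)^2\,y\,(y+\omega)}{(1+y)^2\,(1+\omega\kappa^2y)},\qquad \omega>0. \tag{3}$$

Our main result, Theorem 1, states that in exact arithmetic the member $\mu$ satisfies

$$F_\nu(x_{k+1})\le Q\Big(\kappa,\frac{\chi_\mu}{\chi_\nu}\Big)F_\nu(x_k),\qquad \|x_{k+1}-x^*\|_2^2\le Q(\kappa,\kappa\chi_\mu)\,\|x_k-x^*\|_2^2$$

for all $\nu\in[0,1]$ and $k\ge0$. Over the class of all problems (1), of any dimension, neither factor can be lowered for any $k$. The case $\nu=\mu$ is (2). The case $\nu=0$ shows that every member reduces the function value q-linearly. The case $\nu=1$ gives a necessary and sufficient condition for the gradient norm to decrease on all these problems.

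For $m$ steps from any iterate, Theorem 2 gives the exact asymptotic constant in each of these measures. Theorem 3 shows that, for the gradient norm, the best constant in front of $\rho^m$ is $1+\frac12(K^{1/2}+K^{-1/2})$ with $K=\kappa/\chi_\mu$. Theorem 4 gives the constants $4$ for $\sqrt E$ and $8$ for the distance, for all $\mu$ and $\kappa$. These last two constants are not claimed to be optimal.

The key step shows that the part of a run after iteration $k$ is a fresh run of the same method on a compressed problem. The compression is in the spirit of deflation [12], and it preserves both the function value and the gradient norm. We combine it with two classical tools. One is the description of problems with $m+1$ eigenvalues by Lagrange interpolation [5, 7], also used in [3]. The other is the Bernstein–Szegő polynomials [13, Section 2.6].

Section 2 recalls the family. Section 3 establishes the q-linear factors, and Section 4 treats several steps. Section 5 illustrates the formulas, and Section 6 contains final remarks.

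## 2 The family of methods

Fix $\mu\in[0,1]$, and set

$$w_\mu(\lambda)=1-\mu+2\mu\lambda,\qquad W_\mu=w_\mu(A),\qquad M=AW_\mu .$$

With $e_k=x_k-x^*$ and $g_k=\nabla f(x_k)=Ae_k$, we have $F_\mu(x_k)=\frac12e_k^\top Me_k$.

**Algorithm 1** (GDWGM [10]). Given $x_0$, put $x_{-1}=x_0$. For $k=0,1,\dots$, as long as $g_k\ne0$:

1. let $\bar x_k$ minimize $F_\mu$ on the half-line $\{x_k-\alpha g_k:\alpha>0\}$;
2. let $x_{k+1}$ minimize $F_\mu$ on the line through $x_{k-1}$ and $\bar x_k$.

Arithmetic is exact throughout, and the sequence is continued by $x^*$ after termination. Let $\mathcal K_k=\operatorname{span}\{g_0,\dots,A^{k-1}g_0\}$, with $\mathcal K_0=\{0\}$. Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. We use only the following property of the algorithm.

**Proposition 1** ([10, Corollary 1 and Remark 4]) *The iterate $x_k$ is the unique minimizer of $F_\mu$ on $x_0+\mathcal K_k$.*

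Equivalently, $e_k$ has the least $M$-norm among the vectors $p(A)e_0$ with $p\in\mathcal P_k$. It is characterized among them by being $M$-orthogonal to $\mathcal K_k$.

An *instance* is a problem (1) of any dimension, with spectrum in $[\ell,L]$, together with a starting point. An *error measure* $G$ is either one of the functions $F_\nu$, $\nu\in[0,1]$, or $D(x)=\frac12\|x-x^*\|_2^2$. In each case

$$G(x_k)=\tfrac12e_k^\top M\phi(A)e_k,\qquad \phi(\lambda)=\begin{cases}w_\nu(\lambda)/w_\mu(\lambda),&G=F_\nu,\\ 1/(\lambda w_\mu(\lambda)),&G=D.\end{cases} \tag{4}$$

The function $\phi$ is smooth, positive and monotone on $[\ell,L]$. For $k\ge0$ and $m\ge1$ we define

$$R_{k,m}(G)=\sup\frac{G(x_{k+m})}{G(x_k)},$$

where the supremum is over all instances with $x_k\ne x^*$.

## 3 Convergence analysis

We first show that late iterations are no worse than early ones.

**Lemma 1** *Consider an instance with $x_k\ne x^*$. There are a constant $\gamma\ge0$ and a second instance, with iterates $\hat x_m$ (for the same $\mu$) and error measures $\hat F_\nu,\hat D$, such that for all $m\ge0$:*

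a. *$F_\nu(x_{k+m})=\hat F_\nu(\hat x_m)$ for every $\nu\in[0,1]$;*

b. *$D(x_{k+m})=\hat D(\hat x_m)+\gamma F_\mu(x_{k+m})^2$.*

*Proof* We may assume $k\ge1$. Give $\mathbb R^n$ the inner product $\langle u,v\rangle=u^\top Av$, for which $A$ is self-adjoint. Let $U=W_\mu\mathcal K_k$, let $V$ be its orthogonal complement, and let $P$ be the orthogonal projector onto $V$. Then $V$ is the $M$-orthogonal complement of $\mathcal K_k$, so $e_j\in V$ for all $j\ge k$. The operator $B=PA|_V$ is self-adjoint, with spectrum in $[\ell,L]$.

(a) Put $\mathcal L_m=\operatorname{span}\{Be_k,\dots,B^me_k\}\subset V$. We claim that

$$\mathcal K_{k+m}=\mathcal K_k\oplus\mathcal L_m. \tag{5}$$

For $v\in V$ we have $Av-Bv\in U\subset\mathcal K_{k+1}$. Since $Ae_k\in\mathcal K_{k+1}$, the nonzero vector $Be_k$ lies in $V\cap\mathcal K_{k+1}$. As $V\cap\mathcal K_k=\{0\}$, this proves (5) for $m=1$. If (5) holds for some $m\ge1$, then

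$$\mathcal K_{k+m+1}=\mathcal K_{k+1}+A\mathcal L_m=\mathcal K_{k+1}+B\mathcal L_m=\mathcal K_k\oplus\mathcal L_{m+1},$$

which proves the claim.

The vector $e_{k+m}$ minimizes $v^\top Mv$ on $e_k+\mathcal K_{k+m}$ and belongs to $V$. By (5), it lies in $e_k+\mathcal L_m$ and is the minimizer there.

Now equip $V$ with the inner product $(u,v)=\langle u,B^{-1}v\rangle$. In an orthonormal basis for this product, $B$ is a symmetric matrix. The second instance is the minimization of $\frac12(v,Bv)$ starting from $e_k$. Its Krylov subspaces are the $\mathcal L_m$, and for $v\in V$,

$$(v,Bv)=v^\top Av,\qquad (Bv,Bv)=\langle Bv,v\rangle=v^\top A^2v .$$

Thus $\hat F_\nu(v)=F_\nu(x^*+v)$ for every $\nu$. Proposition 1 gives $\hat x_m=e_{k+m}$, and (a) follows.

(b) Let $C=PA|_U$. By (5), the range of $C$ lies in

$$PW_\mu\mathcal K_{k+1}=\operatorname{span}\{w_\mu(B)Be_k\}.$$

Block inversion of $A$ on $V\oplus U$ gives

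$$PA^{-1}|_V-B^{-1}=B^{-1}C\,\Sigma^{-1}C^*B^{-1},$$

where the Schur complement $\Sigma$ is positive definite. The right-hand side is positive semidefinite, and its range lies in the span of $w_\mu(B)e_k$. Hence there is $\gamma'\ge0$ such that

$$v^\top v=\langle v,A^{-1}v\rangle=(v,v)+\gamma'\langle v,w_\mu(B)e_k\rangle^2,\qquad v\in V.$$

For $v=e_{k+m}$ we have $e_k-v\in\mathcal K_{k+m}$, and therefore

$$\langle v,w_\mu(B)e_k\rangle=v^\top Me_k=v^\top Mv=2F_\mu(x_{k+m}).$$

This proves (b) with $\gamma=2\gamma'$. □

**Proposition 2** *For every error measure $G$ and all $k\ge0$, $m\ge1$, we have $R_{k,m}(G)=R_{0,m}(G)$.*

*Proof* For $G=F_\nu$, the inequality $R_{k,m}\le R_{0,m}$ follows from Lemma 1(a). For $G=D$, let $\hat A,\hat M,\hat e_0$ be the data of the second instance, and put $u=\hat M^{1/2}\hat e_0$. Then

$$q:=\frac{F_\mu(x_{k+m})}{F_\mu(x_k)}=\min_{p\in\mathcal P_m}\frac{\|p(\hat A)u\|_2^2}{\|u\|_2^2}\le R_{0,m}(D),$$

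because the run with matrix $\hat A$ and initial error $u$ has an $m$-th error of the form $p(\hat A)u$. Since $q^2\le q$, each term in Lemma 1(b) is at most $R_{0,m}(D)$ times its value at $m=0$. So $R_{k,m}(D)\le R_{0,m}(D)$.

For the converse, take an instance with matrix $A$ and errors $e_j$, where $e_0\neq0$. Choose distinct $\xi_1,\dots,\xi_k\in(\ell,L)$ outside the spectrum of $A$, and let $h(\lambda)=\prod_i(1-\lambda/\xi_i)$. Run the method with the matrix $A\oplus\operatorname{diag}(\xi_i)$ and the initial error $(h(A)^{-1}e_0,T,\dots,T)$.

Fix $j\ge0$. Let $p_T\in\mathcal P_{k+j}$ produce the error at step $k+j$, and put $u_T=p_T(A)h(A)^{-1}e_0$. Comparison with the polynomials in $h\mathcal P_j$ gives

$$u_T^\top Mu_T+T^2\sum_i\xi_iw_\mu(\xi_i)p_T(\xi_i)^2\le e_j^\top Me_j. \tag{6}$$

As $T\to\infty$, the vectors $(u_T,p_T(\xi_1),\dots,p_T(\xi_k))$ stay bounded in a fixed affine subspace, the image of $\mathcal P_{k+j}$. By (6), any cluster point comes from a polynomial vanishing at all the $\xi_i$. Its first block is therefore $p(A)e_0$ for some $p\in\mathcal P_j$, and (6) and Proposition 1 force this block to equal $e_j$.

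Hence $u_T\to e_j$, and the second term in (6) tends to zero. The error at step $k+j$ thus tends to $(e_j,0)$. Taking $j=0$ and $j=m$ yields $R_{k,m}\ge R_{0,m}$. □

From now on we write $R_m(G)$ for this common value. Given nodes $t_0<\dots<t_m$ in $[\ell,L]$, put

$$c_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j},\qquad S(h)=\sum_{j=0}^m|c_j|\,h(t_j).$$

The sign of $c_j$ is $(-1)^j$, and $p(0)=\sum_jc_jp(t_j)$ whenever $\deg p\le m$.

**Lemma 2** *Let $G$ and $\phi$ be as in* (4).

a. *We have*

$$R_m(G)=\sup\frac{S(\phi\psi)}{S(\psi)^2\,S(\phi/\psi)}, \tag{7}$$

*where the supremum is over all nodes and all positive functions $\psi$ on them. Each quotient equals $G(x_m)/G(x_0)$ for an instance with $A=\operatorname{diag}(t_j)$.*

b. *If $0<\eta\phi<2$ at the nodes, then the quotient in* (7) *is at most $S(\sqrt{\Psi_\eta})^{-2}$, where $\Psi_\eta=\eta\phi(2-\eta\phi)$.*

*Proof* (a) Take an instance with $e_m=p(A)e_0\neq0$, $p\in\mathcal P_m$. Let $\lambda_i$ be the distinct eigenvalues of $A$, and let $v_i$ be the squared $M$-norm of the corresponding component of $e_0$. After scaling $e_0$,

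$$v_i\ge0,\qquad \sum_iv_i\phi(\lambda_i)=1,\qquad \sum_iv_i\lambda_i^rp(\lambda_i)=0\quad(1\le r\le m),$$

and $G(x_m)/G(x_0)=\sum_iv_i\phi(\lambda_i)p(\lambda_i)^2$.

For fixed $p$, these constraints define a polytope. Each of its points describes an initial error for which $p$ produces the $m$-th error. The ratio is linear on the polytope, so it is maximal at a vertex, and a vertex has at most $m+1$ nonzero entries. It has exactly $m+1$, since otherwise the method would terminate within $m$ steps and the ratio would vanish.

It therefore suffices to consider $m+1$ nodes with arbitrary positive weights, which we write as $v_j=|c_j|/\psi(t_j)$. Minimizing $\sum_jv_jp(t_j)^2$ subject to $\sum_jc_jp(t_j)=1$ gives $p(t_j)=(-1)^j\psi(t_j)/S(\psi)$. Hence $2G(x_m)=S(\phi\psi)/S(\psi)^2$ and $2G(x_0)=S(\phi/\psi)$.

(b) From $(S(\psi)-\eta S(\phi\psi))^2\ge0$ we get

$$\frac{S(\psi)^2}{S(\phi\psi)}\ge S\big(\eta\psi(2-\eta\phi)\big).$$

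Multiply by $S(\phi/\psi)$ and apply the Cauchy–Schwarz inequality. □

**Lemma 3** *For $\kappa>1$ and $\omega>0$, the function* (3) *has the following properties.*

a. *The maximum is attained at the unique positive root of*
$$N(y)=\omega\kappa^2y^2(y+2\omega-1)+(\omega-2)y-\omega.$$

b. *$Q$ increases with $\kappa$. As a function of $\omega$, it is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$.*

c. *$Q(\kappa,1)=\big(\frac{\kappa-1}{\kappa+1}\big)^2$ and $Q(\kappa,1/\kappa)=\frac{(\kappa-1)^2}{4\kappa}$.*

d. *If $\omega\ge\frac12$, then $Q(\kappa,\omega)<(1-1/\kappa)^2$.*

e. *$1-Q(\kappa,\omega)$ has the sign of $\Delta=2(1+\sqrt{\kappa\omega})^2-(\sqrt\kappa+\sqrt\omega)^2$.*

*Proof* (a) The logarithmic derivative of the quotient in (3) is

$$-\frac{N(y)}{y(1+y)(y+\omega)(1+\omega\kappa^2y)}.$$

The coefficients of $N$ have exactly one sign change, so $N$ has exactly one positive root. There it passes from negative to positive values.

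(b) The factor $(\kappa-1)^2/(1+\omega\kappa^2y)$ increases with $\kappa$. Next, $N(1/\kappa)=2(\omega-1)(\omega+1/\kappa)$. So the maximizer satisfies $y\le1/\kappa$ if $\omega\ge1$, and $y\ge1/\kappa$ if $\omega\le1$. The claim follows because the $\omega$-derivative of $(y+\omega)/(1+\omega\kappa^2y)$ has the sign of $1-\kappa^2y^2$.

(c) The maximizers are $y=1/\kappa$ and $y=1$, respectively.

(d) We have $(1+y)^2(1+\omega\kappa^2y)>(1+2y)\omega\kappa^2y\ge\kappa^2y(y+\omega)$.

(e) The denominator minus the numerator in (3) equals

$$(1+\kappa y)\big[(1-\sqrt{\kappa\omega}\,y)^2+\Delta y\big].$$

This is positive for all $y>0$ if $\Delta>0$, and nonnegative if $\Delta=0$. At $y=1/\sqrt{\kappa\omega}$ it has the sign of $\Delta$. □

We can now prove the main result.

**Theorem 1** *Let $\mu\in[0,1]$, let the spectrum of $A$ lie in $[\ell,L]$, and let $\{x_k\}$ be generated by Algorithm 1. Then, for all $k\ge0$ and $\nu\in[0,1]$,*

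$$F_\nu(x_{k+1})\le Q(\kappa,\chi_\mu/\chi_\nu)\,F_\nu(x_k), \tag{8}$$

$$\|x_{k+1}-x^*\|_2^2\le Q(\kappa,\kappa\chi_\mu)\,\|x_k-x^*\|_2^2. \tag{9}$$

*For each fixed $k$, no smaller factor is valid for all instances. For $k=0$, each bound is attained with $A=\operatorname{diag}(\ell,L)$ and some $x_0\ne x^*$.*

*Proof* By Proposition 2, it suffices to compute $R_1(G)$. For nodes $t_0<t_1$, put

$$\kappa'=\frac{t_1}{t_0},\qquad \omega'=\frac{\phi(t_0)}{\phi(t_1)},\qquad y=\frac{\psi(t_1)}{\kappa'\psi(t_0)}.$$

Then $|c_0|=\kappa'/(\kappa'-1)$ and $|c_1|=1/(\kappa'-1)$, and the quotient in (7) equals

$$\frac{(\kappa'-1)^2\,y\,(y+\omega')}{(1+y)^2(1+\omega'\kappa'^2y)} .$$

Its maximum over $\psi$ is $Q(\kappa',\omega')$.

We have $\kappa'\le\kappa$. Since $\phi$ is monotone, $\omega'$ lies between $1$ and $\omega=\phi(\ell)/\phi(L)$. Lemma 3(b) now shows that $R_1(G)=Q(\kappa,\omega)$, attained for $t_0=\ell$ and $t_1=L$. Finally, (4) gives $\omega=\chi_\mu/\chi_\nu$ for $G=F_\nu$ and $\omega=\kappa\chi_\mu$ for $G=D$. □

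**Corollary 1** *Let $\mu\in[0,1]$.*

a. *On every instance, $E(x_k)$ and $\|x_k-x^*\|_2^2$ converge q-linearly, with the factors $Q(\kappa,\chi_\mu)$ and $Q(\kappa,\kappa\chi_\mu)$. Both are less than $(1-1/\kappa)^2$.*

b. *The inequality $\|g_{k+1}\|_2<\|g_k\|_2$ holds for all instances and all $k$ with $g_k\ne0$ if and only if*

$$\sqrt{\chi_\mu}>\frac{\kappa-\sqrt{2\kappa}}{\sqrt{2\kappa}-1}. \tag{10}$$

*In that case $\|g_k\|_2^2$ converges q-linearly with the factor $Q(\kappa,\chi_\mu/\kappa)<1$.*

*Proof* We have $\chi_0=1$ and $\chi_1=\kappa$. Part (a) follows from Theorem 1 and Lemma 3(d). For $\omega=\chi_\mu/\kappa$, the condition $\Delta>0$ is equivalent to (10). Part (b) therefore follows from Lemma 3(e) and the fact that (8) is attained. □

**Remark 1** The experiments in [10] display a smooth decrease of the function value and the gradient norm for interior values of $\mu$. By Corollary 1, the function value always decreases, while a decrease of the gradient norm is guaranteed exactly under (10). A simple sufficient condition is $\mu\ge1/(1+2\ell)$, since then $\chi_\mu/\kappa\ge\frac12$. A restriction on the smallest eigenvalue also occurs in the analysis of the related hybrid method [11]. For $\mu=0$, condition (10) becomes $\kappa<3+2\sqrt2$, in agreement with the steepest descent bound of [8].

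## 4 Convergence over several iterations

Put $d=(L-\ell)/4$ and

$$\lambda(z)=\frac{L+\ell}2-d\,(z+z^{-1}).$$

This map sends the unit circle onto $[\ell,L]$, and the punctured open unit disc conformally onto $\mathbb C\setminus[\ell,L]$. It is increasing and concave from $(0,1)$ onto $(-\infty,\ell)$, and $\lambda(\rho)=0$. We shall repeatedly use the identity

$$\lambda(z)-\lambda(s)=\frac d{sz}(1-sz)(z-s). \tag{11}$$

For real $s\neq0$ and $|z|=1$, its right-hand side equals $(d/s)|1-sz|^2$.

Let $H$ be a real rational function with no poles in the closed unit disc. We write $|H|$ for the function $\lambda(e^{i\theta})\mapsto|H(e^{i\theta})|$ on $[\ell,L]$. The formula

$$H_m(\lambda(z))=\tfrac12\big(z^{-m}H(z)+z^mH(1/z)\big)$$

defines a rational function of $\lambda$. On $[\ell,L]$ it equals $|H|\cos(m\theta-\arg H(e^{i\theta}))$. Hence, for any nodes,

$$S(|H|)\ge\sum_jc_jH_m(t_j). \tag{12}$$

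### 4.1 Exact asymptotic constants

For a function $h$ on $[\ell,L]$, define its Poisson mean at $\rho$ by

$$\mathcal I(h)=\frac1\pi\int_0^\pi h(\lambda(e^{i\theta}))\,\frac{1-\rho^2}{|1-\rho e^{i\theta}|^2}\,d\theta .$$

**Theorem 2** *Fix $\mu$, $\ell$, $L$ and an error measure $G$, with $\phi$ as in* (4). *There is a unique $\eta\in(0,2/\max\phi)$ such that $\mathcal I\big(1/(2-\eta\phi)\big)=1$. For this $\eta$,*

$$\lim_{m\to\infty}\rho^{-2m}R_m(G)=4\exp\big(-\mathcal I(\log\Psi_\eta)\big).$$

*Proof* The mean $\mathcal I(1/(2-\eta\phi))$ is continuous and strictly increasing in $\eta$, and equals $\frac12$ at $\eta=0$. It tends to infinity as $\eta\to2/\max\phi$, because $\max\phi-\phi$ is $O(\theta^2)$ or $O((\pi-\theta)^2)$. This gives the unique $\eta$.

Let $H$ be a real polynomial with $H(0)>0$ and no zeros in the closed unit disc. Then $\log H(\rho)=\mathcal I(\log|H|)$. By the Fejér–Riesz theorem [13, Section 1.2], every positive cosine polynomial is $|H(e^{i\theta})|^2$ for such an $H$. By the Weierstrass theorem, we can therefore let $|H|$ tend to $\sqrt{\Psi_\eta}$ uniformly from below.

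*Upper bound.* For $m\ge\deg H$, the function $H_m$ is a polynomial of degree at most $m$. By (12), for all nodes,

$$S(\sqrt{\Psi_\eta})\ge H_m(0)=\tfrac12\rho^{-m}H(\rho)(1+o(1)).$$

Lemma 2 gives $\limsup\rho^{-2m}R_m(G)\le4/H(\rho)^2$. Now let $|H|\to\sqrt{\Psi_\eta}$.

*Lower bound.* Fix $H$, and let $\delta(\theta)=\arg H(e^{i\theta})$, with $\delta(0)=\delta(\pi)=0$. For large $m$, the formula

$$\Omega(\lambda(z))=(z^{-1}-z)\big(z^{-m}H(z)-z^mH(1/z)\big)$$

defines a polynomial of degree $m+1$. On $[\ell,L]$ it equals $-4|H|\sin\theta\,\sin(m\theta-\delta(\theta))$. Take its zeros as nodes. They are $t_j=\lambda(e^{i\theta_j})$, where $m\theta_j-\delta(\theta_j)=j\pi$ for $0\le j\le m$.

Let $\epsilon_0=\epsilon_m=\frac12$, and $\epsilon_j=1$ otherwise. Differentiation gives

$$|\Omega'(t_j)|=\frac{2\,|H(e^{i\theta_j})|\,(m-\delta'(\theta_j))}{d\,\epsilon_j}.$$

Since $|c_j|=|\Omega(0)|/(t_j|\Omega'(t_j)|)$ and $t_j=(d/\rho)|1-\rho e^{i\theta_j}|^2$, we obtain, uniformly in $j$,

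$$|c_j|=\frac{H(\rho)}{2\rho^m}\cdot\frac{\epsilon_j}m\cdot\frac{1-\rho^2}{|1-\rho e^{i\theta_j}|^2\,|H(e^{i\theta_j})|}\,(1+o(1)).$$

Also $\theta_{j+1}-\theta_j=(\pi/m)(1+o(1))$ uniformly. By convergence of Riemann sums, $\rho^mS(h)\to\frac12H(\rho)\,\mathcal I(h/|H|)$ for every continuous $h$.

Choosing $\psi=\sqrt{\Psi_\eta}/(2-\eta\phi)$ in (7), we find

$$\liminf_{m\to\infty}\rho^{-2m}R_m(G)\ge\frac4{H(\rho)^2}\cdot\frac{\mathcal I(\phi\psi/|H|)}{\mathcal I(\psi/|H|)^2\;\mathcal I\big(\phi/(\psi|H|)\big)} .$$

Let $|H|\to\sqrt{\Psi_\eta}$. By the choice of $\eta$, the mean $\mathcal I(\psi/|H|)$ tends to $1$, and the other two means tend to $1/\eta$. The lower and upper bounds agree. □

### 4.2 Estimates for every number of iterations

To get bounds for all $m$, we evaluate the right-hand side of (12) for rational $H$. Below, $z=z(\lambda)$ is the inverse of $\lambda(z)$ with $|z|<1$, and

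$$\Lambda(\lambda)=\prod_{j=0}^m\frac{t_j}{t_j-\lambda}.$$

**Lemma 4** *Let $m\ge1$. Let $H$ be a real rational function whose finite poles lie in $[1/\rho,\infty)$ and which is $O(z^2)$ at infinity. Let $Z$ be the sum of the residues of $z^mH(1/z)\Lambda(\lambda)/\lambda$, as a function of $\lambda$, at its poles in $(-\infty,0]$. Then*

$$S(|H|)\ge\tfrac12\rho^{-m}H(\rho)+\tfrac12Z .$$

*Proof* The finite poles of $H_m$ lie in $(-\infty,0]$, and $H_m=O(\lambda^m)$ at infinity. So $H_m\Lambda/\lambda$ is $O(\lambda^{-2})$, and its residues sum to zero. The residue at $t_j$ is $-c_jH_m(t_j)$.

The term $\frac12z^{-m}H(z)$ of $H_m$ is holomorphic near $(-\infty,0]$, and it contributes $\frac12\rho^{-m}H(\rho)$ at $\lambda=0$. The other term contributes $\frac12Z$. Now apply (12). □

**Theorem 3** *Let $\mu\in[0,1]$. On every instance, for all $k\ge0$ and $m\ge1$,*

$$\|g_{k+m}\|_2\le C_\mu\,\rho^m\,\|g_k\|_2,\qquad C_\mu=\frac{(\sqrt\kappa+\sqrt{\chi_\mu})^2}{2\sqrt{\kappa\chi_\mu}}. \tag{13}$$

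*For each fixed $k$, no smaller constant is valid for all instances and all $m$. For CG ($\mu=0$), the bound is exact for each $m$ separately:*

$$\sup\frac{\|g_{k+m}\|_2}{\|g_k\|_2}=\frac{\kappa-1}{2\sqrt\kappa}\,\rho^{m-1}, \tag{14}$$

*where the supremum is over all instances with $g_k\ne0$.*

*Proof* Here $G=F_1$ and $\phi=2\lambda/w_\mu$. Put $s=0$ if $\mu=0$. Otherwise define $s\in(0,\rho]$ by $w_\mu(\lambda(s))=0$. By (11), $w_\mu$ is proportional to $|1-sz|^2$ on the unit circle, so $\sqrt{\chi_\mu}=(1+s)/(1-s)$. Define

$$\zeta=\frac{z-s}{1-sz},\qquad \tau=\frac{\rho-s}{1-s\rho}=\frac{\sqrt\kappa-\sqrt{\chi_\mu}}{\sqrt\kappa+\sqrt{\chi_\mu}},\qquad r=\frac{s-\tau}{1-s\tau}.$$

Then $C_\mu=2/(1-\tau^2)$, and

$$1-\tau\zeta=(1+s\tau)\frac{1-\rho z}{1-sz},\qquad 1+\tau\zeta=(1-s\tau)\frac{1-rz}{1-sz}. \tag{15}$$

On the unit circle, $|\zeta|=1$ and $\phi$ is proportional to $|1-\tau\zeta|^2$. We can therefore choose $\eta$ so that

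$$\eta\phi=\frac{|1-\tau\zeta|^2}{1+\tau^2},\qquad 2-\eta\phi=\frac{|1+\tau\zeta|^2}{1+\tau^2}.$$

Then $\sqrt{\Psi_\eta}=|H|$, where

$$H(z)=\frac{1-\tau^2\zeta^2}{1+\tau^2},\qquad H(\rho)=1-\tau^2 .$$

*The estimate.* By Proposition 2 and Lemmas 2 and 4, inequality (13) follows once we show $Z\ge0$. If $\mu=1$, then $H=1$ and $Z=\rho^m$. If $\mu=0$, then $H$ is a quadratic polynomial vanishing at $1/\rho$, and $Z=0$.

Let $0<\mu<1$, so that $0<s<\rho$, $\tau>0$ and $r<s$. By (11) and (15), $z^mH(1/z)\Lambda(\lambda)/\lambda$ is a positive multiple of

$$\frac{z^{m-1}\Lambda(\lambda)\,u(z)}{(\lambda-\lambda(s))^2},\qquad u(z)=\frac{(z-r)(1-sz)^2}{1-\rho z}.$$

Thus $Z$ is a positive multiple of the $\lambda$-derivative of the numerator at $\lambda(s)$. The functions $z$ and $\Lambda$ are positive and increasing on $(-\infty,\ell)$. Moreover $u(s)>0$, and

$$\frac{u'(s)}{u(s)}=\frac1{s-r}-\frac{2s}{1-s^2}+\frac\rho{1-\rho s}=\frac{\tau^{-1}+\tau-2s}{1-s^2}>0 .$$

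Hence $Z>0$, and (13) is proved.

*Optimality of $C_\mu$.* The disc automorphism $z\mapsto\zeta$ carries the Poisson mean at $\rho$ to the Poisson mean at $\tau$. Therefore

$$\mathcal I\Big(\frac1{2-\eta\phi}\Big)=\frac1{2\pi}\int_{|\zeta|=1}\frac{1-\tau^4}{|1-\tau^2\zeta^2|^2}\,|d\zeta|=1 .$$

So $\eta$ is the parameter of Theorem 2. Since $H$ has no zeros in the closed disc, $\mathcal I(\log\Psi_\eta)=2\log H(\rho)$. It follows that $\rho^{-2m}R_m(F_1)\to C_\mu^2$.

*The case $\mu=0$.* Now $H=(1-\rho^2z^2)/(1+\rho^2)$ and $\eta\phi=2\lambda/(L+\ell)$. The argument $\delta(\theta)$ of $H(e^{i\theta})$ satisfies

$$\delta(0)=0,\qquad \delta(\pi-\theta)=-\delta(\theta),\qquad \delta'\le\frac{2\rho^2}{1+\rho^2}<1.$$

For every $m\ge1$, the equations $m\theta_j-\delta(\theta_j)=j\pi$ therefore define nodes $t_j=\lambda(e^{i\theta_j})$ with $t_{m-j}=L+\ell-t_j$. For these nodes equality holds in (12), so

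$$S(|H|)=H_m(0)=\tfrac12\rho^{-m}(1-\rho^2).$$

By the symmetry of the nodes, the numbers $a_j=t_j|c_j|\,|H(e^{i\theta_j})|$ satisfy $a_{m-j}=a_j$. For $\psi=|H|/(2-\eta\phi)$, this gives

$$S(\psi)=\frac12\sum_ja_j\Big(\frac1{t_j}+\frac1{L+\ell-t_j}\Big)=S(|H|).$$

Consequently $S(\phi\psi)=S(\phi/\psi)=S(|H|)/\eta$. The quotient in (7) is then $S(|H|)^{-2}=C_0^2\rho^{2m}$. Since $C_0\rho=(\kappa-1)/(2\sqrt\kappa)$, this proves (14). □

For the function value and the distance, the same lemma gives constants that are bounded uniformly in $\mu$ and $\kappa$.

**Theorem 4** *Let $\mu\in[0,1]$. On every instance, for all $k\ge0$ and $m\ge1$,*

$$\sqrt{E(x_{k+m})}\le2(1+\rho)\,\rho^m\sqrt{E(x_k)},\qquad \|x_{k+m}-x^*\|_2\le2(1+\rho)^2\rho^m\,\|x_k-x^*\|_2 .$$

*Proof* By Proposition 2, it suffices to bound the quotient in (7) for fixed nodes. The asserted bounds increase with $\rho$, so we may replace $\ell$ by $t_0$ and assume $t_0=\ell$.

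By (4), $1/\phi$ is a positive multiple of $\prod_{i=1}^J(\lambda-\lambda(s_i))$ with $0<s_i\le\rho$. Here $J\le1$ for $G=E$, and $J\le2$ for $G=D$. Take $\eta=1/\phi(\ell)$. Then $\eta\phi\le1$, and (11) gives

$$\Psi_\eta\ge\eta\phi=|H|^2,\qquad H(z)=\prod_{i=1}^J\frac{1-s_i}{1-s_iz},\qquad H(\rho)\ge(1+\rho)^{-J}.$$

By Lemmas 2 and 4, it remains to show that $Z\ge0$.

Identity (11) yields

$$\frac z{z-s_i}=\frac{d\,(1-s_iz)}{s_i\,(\lambda-\lambda(s_i))},\qquad \frac1{t_0-\lambda}=\frac z{d\,(1-z)^2}.$$

Thus $Z$ is a positive multiple of the divided difference, at the possibly coinciding points $0,\lambda(s_1),\dots,\lambda(s_J)$, of

$$\Phi(\lambda)=\frac{z^{m+1}\prod_{i=1}^J(1-s_iz)}{(1-z)^2}\ \prod_{j=1}^m\frac1{t_j-\lambda}.$$

The functions $1/(1-z)$ and $(1-s_iz)/(1-z)$ have nonnegative Taylor coefficients. Since $J\le2$, so does the first factor of $\Phi$, as a function of $z$. Also, $z(\lambda)$ and each $1/(t_j-\lambda)$ are positive, increasing and convex on $(-\infty,\ell)$. Hence $\Phi$ has these three properties, and its divided differences of order at most two are nonnegative. □

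## 5 Numerical illustration

Table 1 evaluates (8), (9) and (13) for $[\ell,L]=[1,9]$. In each row, the factor (2) for the member's own merit function is $0.640$.

**Table 1** Worst-case one-step factors and the constant $C_\mu$, rounded to three decimals

| $\mu$ | $\chi_\mu$ | Squared distance | Function value | Squared gradient norm | $C_\mu$ |
|---|---|---|---|---|---|
| $0$ (CG) | 1 | 0.715 | 0.640 | 1.778 | 2.667 |
| $1/7$ | 3 | 0.745 | 0.673 | 0.817 | 2.155 |
| $1$ (DWGM) | 9 | 0.763 | 0.715 | 0.640 | 2.000 |

Passing from CG to $\mu=1/7$ raises the function-value factor only slightly, and it turns a possible growth of the gradient into a guaranteed contraction.

Two extremal instances can be checked by hand. For $[\ell,L]=[1,8]$, condition (10) reads $\mu>1/17$. Take $\mu=1/17$, $A=\operatorname{diag}(1,8)$ and $g_0=(\sqrt{32},\sqrt3)^\top$. The first step size is $1/2$, and $\|g_1\|_2^2=\|g_0\|_2^2=35$.

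For CG, take $A=\operatorname{diag}(1,5,9)$ and $g_0=(3,\sqrt6,1)^\top$. Then $g_2=(\frac23,-\frac23\sqrt6,2)^\top$. Hence $\|g_2\|_2/\|g_0\|_2=2/3$, which is the value in (14).

## 6 Concluding remarks and perspectives

The convergence theorem of [10] is the case $\nu=\mu$ of the sharp inequalities (8). Together with (9), they quantify the compromise made by choosing $\mu$. As $\mu$ grows, Lemma 3(b) shows that the worst-case factor for the gradient norm is nonincreasing. The factors for the function value and the squared distance are nondecreasing, but they stay below $(1-1/\kappa)^2$. Over many iterations, every member has the rate $\rho$ in each of the corresponding norms, with asymptotic constants determined by Theorem 2.

Two questions remain open. First, we have not found the smallest constants that make Theorem 4 valid for all $m$. Second, the computation of $R_{0,1}$ in Theorem 1 works for any positive monotone $\phi$, whereas Lemma 1 relies on the particular measures (4). It would be interesting to know whether the first iteration is the worst one for every such $\phi$.

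## References

1. Andreani, R., Raydan, M.: Properties of the delayed weighted gradient method. Comput. Optim. Appl. **78**, 167–180 (2021)
2. Ashby, S.F., Manteuffel, T.A., Saylor, P.E.: A taxonomy for conjugate gradient methods. SIAM J. Numer. Anal. **27**, 1542–1568 (1990)
3. Chen, T., Persson, D.: Optimal near-optimality bounds for the Lanczos method for matrix functions. arXiv:2608.07160 (2026)
4. Fong, D.C.-L., Saunders, M.: CG versus MINRES: an empirical comparison. SQU J. Sci. **17**, 44–62 (2012)
5. Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. **33**, 181–193 (1979)
6. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Stand. **49**, 409–436 (1952)
7. Liesen, J., Tichý, P.: The worst-case GMRES for normal matrices. BIT **44**, 79–98 (2004)
8. Nocedal, J., Sartenaer, A., Zhu, C.: On the behavior of the gradient norm in the steepest descent method. Comput. Optim. Appl. **22**, 5–35 (2002)
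9. Oviedo-Leon, H.F.: A delayed weighted gradient method for strictly convex quadratic minimization. Comput. Optim. Appl. **74**, 729–746 (2019)
10. Oviedo, H., Andreani, R., Raydan, M.: A family of optimal weighted conjugate-gradient-type methods for strictly convex quadratic minimization. Numer. Algorithms (2022). https://doi.org/10.1007/s11075-021-01228-0
11. Oviedo, H., Dalmau, O., Herrera, R.: A hybrid gradient method for strictly convex quadratic programming. Numer. Linear Algebra Appl. **28**(4). https://doi.org/10.1002/nla.2360
12. Saad, Y., Yeung, M., Erhel, J., Guyomarc'h, F.: A deflated version of the conjugate gradient algorithm. SIAM J. Sci. Comput. **21**, 1909–1926 (2000)
13. Szegő, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society, Providence (1975)
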